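\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[margin=25mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}{Claim}

\newcommand{\PLS}{\ensuremath{\mathtt{PLS}}}

\title{Three Agents Suffice: Empty Cores in\\ Graphical One-Sided Markets with Exchange Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ishizuka \cite{Ish23} proved, by a reduction from coordination games, that a graphical one-sided market with exchange costs may have no $6$-stable allocation, and hence no core-stable allocation. We replace this argument with a market of three agents that is checked in two cases. It has no $3$-stable allocation, and both the number of agents and the coalition size are the smallest possible. A second example, with six agents, has no core-stable allocation although all exchange costs are zero. We also give a self-contained proof that finding a $2$-stable allocation in a market with exchange costs is \PLS-complete, and lower the bound on the degree of the agent graph from five to four.
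\end{abstract}

\section{Introduction}
In a one-sided market, each agent receives one indivisible item. An allocation is core-stable if no group of agents can trade their items so that all of them gain. Such an allocation always exists when agents care only about their own items \cite{SS74}. Massand and Simon \cite{MS19} studied \emph{graphical} markets, where two friends also benefit from holding neighboring items. Ishizuka \cite{Ish23} added \emph{exchange costs}: each participant in a trade pays a prescribed, possibly negative, fee, and the trade is allowed if the fees have a non-negative sum.

This paper concerns the main theorem of \cite{Ish23}, which says that core-stable allocations need not exist in this model. We show that the failure has an elementary cause. Suppose that two friends want two adjacent houses, and that a third agent would like either house. Let her value for a house be more than what one friend gains from being next to the other, but less than what they gain together. Then she can buy out one friend, and the two friends can jointly buy her out again.

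\subsection{Our Contributions}
Theorem~11 of \cite{Ish23} gives a market with exchange costs in which every allocation is blocked by at most six agents. We prove this with three in place of six (Theorem~\ref{thm:main}). The proof uses no auxiliary result. It also settles the cases of $3$-, $4$- and $5$-stability, which were left open in \cite{Ish23}.

Next, we give a six-agent market with zero costs and no $6$-stable allocation (Theorem~\ref{thm:free}). This is a second, independent proof of Ishizuka's theorem. It answers the other open question of \cite{Ish23}, first raised by Massand and Simon \cite[Section~6]{MS19}, who expected core-stable allocations to exist for undirected agent graphs.

Finally, we revisit the companion results on $2$-stable allocations in markets with exchange costs \cite[Theorems~14 and~17]{Ish23}: they always exist, and finding one is \PLS-complete for agent graphs of maximum degree five. We recall the existence argument, and we prove hardness for maximum degree four directly from the definition of \PLS{} (Theorem~\ref{thm:pls}). The two examples do not depend on this part. We do not revisit the $\mathtt{coNP}$-completeness result or the polynomial-time algorithm of \cite{Ish23}.

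\subsection{Related Works}
The only earlier proof of non-existence that we know for this model is Ishizuka's. It simulates an arbitrary network coordination game by a market, so that $k$-equilibria correspond to $2k$-stable allocations. It then invokes a game without $3$-equilibria due to Apt, de Keijzer, Rahn, Sch\"afer, and Simon \cite{AKRSS17}. We need neither step. Our six-agent example is a cyclic version of the prisoner's dilemma. It borrows two devices that appear in the reductions of \cite{MS19,Ish23}: large valuations confine agents to designated items, and a swap between two agents represents a change of strategy.

The bounded-degree hardness proofs in \cite{MS19,Ish23} rest on the theorem of Els\"asser and Tscheuschner \cite{ET11} that \textsc{Local Max-Cut} is \PLS-complete for maximum degree five. For that problem, degree four is reported as open in \cite{HHH26}. Those proofs need only constant valuations, whereas ours uses non-constant ones. Dumrauf and Monien \cite{DM13} proved \PLS-completeness for constraints on pairs of variables with degree three. Their constraints are arbitrary tables of weights, while an edge of a market pays either one fixed weight or nothing.

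Our hardness proof takes from \cite{Ish23} the dummy agents who are paid one unit to trade. Weights that decrease along a circuit, and circuits that are made indifferent to their inputs so that these can be overwritten, are established tools \cite{Kre90,SY91,ET11}. Scheder and Tantow \cite{ST25} give reductions with fully lexicographic weights.

\section{Preliminaries}
\subsection{Graphical One-Sided Markets with Exchange Costs}
We use the model of \cite{Ish23}. A \emph{market} has a finite set $N$ of agents and a set $A$ of items, with $|A|=|N|$. There is a simple undirected \emph{agent graph} on $N$ with positive edge weights, and a simple undirected \emph{item graph} on $A$. Agent $i$ has a valuation $v_i:A\to\mathbb{R}_{\ge0}$ and a cost function $c_i:A\times A\to\mathbb{R}$. She pays $c_i(a,b)$ when she gives up $a$ and receives $b$.

An \emph{allocation} is a bijection $\pi:N\to A$. An edge $\{i,j\}$ of the agent graph is \emph{active} if the items $\pi(i)$ and $\pi(j)$ are adjacent. The utility $u_i(\pi)$ is $v_i(\pi(i))$ plus the total weight of the active edges at $i$.

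In an \emph{exchange}, a non-empty coalition $X\subseteq N$ permutes its items so that every member gets a different item. Let $\pi'$ be the resulting allocation. The exchange is \emph{permissible} if $\sum_{i\in X}c_i(\pi(i),\pi'(i))\ge0$. It \emph{blocks} $\pi$ if it is permissible and
\[
u_i(\pi')-c_i(\pi(i),\pi'(i))>u_i(\pi)\qquad\text{for every } i\in X.
\]
For $k\ge2$, an allocation is \emph{$k$-stable} if no exchange among at most $k$ agents blocks it. It is \emph{core-stable} if no exchange blocks it. An exchange between two agents is a \emph{swap}.

\begin{definition}[\textsc{Find $2$-Stable Allocation}]
Given a market whose weights, valuations and costs are integers written in binary, find a $2$-stable allocation.
\end{definition}

\subsection{The Complexity Class \PLS}
An instance of a local search problem has a set of feasible solutions, which are binary strings of a common polynomial length, a non-negative integer objective to be maximized, and a neighborhood for each solution. The task is to find a feasible solution with no better neighbor. The problem is in \PLS{} \cite{JPY88} if, in polynomial time, one can produce an initial feasible solution, test feasibility, evaluate the objective, and find a better neighbor or report that there is none. A problem is \PLS-hard if every problem in \PLS{} reduces to it by polynomial-time maps on instances and solutions. It is \PLS-complete if it also lies in \PLS.

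\section{Main Results}
\subsection{Non-Existence of Core-Stable Allocations}

\begin{theorem}\label{thm:main}
There is a market with exchange costs and three agents that has no $3$-stable allocation. In particular, it has no $6$-stable allocation and no core-stable allocation.
\end{theorem}
\begin{proof}
Take agents $1,2,3$ and items $a_1,a_2,a_3$. The only edge of the agent graph is $\{1,2\}$, with weight $5$. The only edge of the item graph is $\{a_1,a_2\}$. Agent $3$ values each of $a_1$ and $a_2$ at $7$, and all other valuations are $0$. The cost depends only on the item received:
\begin{center}
\begin{tabular}{lcc}
\toprule
 & receives $a_1$ or $a_2$ & receives $a_3$\\
\midrule
agent $1$ or $2$ & $4$ & $-6$\\
agent $3$ & $6$ & $-8$\\
\bottomrule
\end{tabular}
\end{center}
The utilities are $(5,5,0)$ if agent $3$ holds $a_3$, and $(0,0,7)$ otherwise.

If agent $3$ holds $a_3$, let her swap with agent $1$. The total cost is $6-6=0$. Agent $3$ obtains $7-6>0$, and agent $1$ obtains $0+6>5$. So the swap blocks.

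Otherwise, by symmetry, agent $1$ holds $a_3$. Let agent $1$ take the item of agent $2$, agent $2$ take the item of agent $3$, and agent $3$ take $a_3$. The total cost is $4+4-8=0$. Agents $1$ and $2$ each obtain $5-4>0$, and agent $3$ obtains $0+8>7$. So this exchange blocks.
\end{proof}

\begin{remark}
Every market has a $2$-stable allocation (Theorem~\ref{thm:two}), and with at most two agents such an allocation is core-stable. Hence neither occurrence of three in Theorem~\ref{thm:main} can be lowered.
\end{remark}

With six agents, we can dispense with the costs.

\begin{theorem}\label{thm:free}
There is a market with six agents and all exchange costs zero that has no $6$-stable allocation, that is, no core-stable allocation.
\end{theorem}
\begin{proof}
There are three teams, indexed by $t$ modulo $3$. Team $t$ has agents $x_t,y_t$ and items $p_t,q_t$. Join $x_t$ to $x_{t+1}$ and to $y_{t+1}$ by edges of weight $2$. Join $p_t$ to $p_{t+1}$ and to $q_{t+1}$. Set
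\[
v_{x_t}(p_t)=7,\qquad v_{x_t}(q_t)=12,\qquad v_{y_t}(p_t)=12,\qquad v_{y_t}(q_t)=11,
\]
and let all other valuations be $0$.

Suppose that the set $X$ of agents holding an item of another team is non-empty. Every agent has degree at most three, so the members of $X$ have utility at most $6$. For each team, $X$ holds as many of its items as it contains of its agents. Thus $X$ can give each member an item of her own team, worth at least $7$ to her. This exchange blocks.

Now suppose that every team holds its own items. Put $s_t=1$ if $x_t$ holds $p_t$, and $s_t=0$ otherwise. The two edges from $x_t$ to team $t+1$ are active exactly when $s_t=1$. Hence
\[
u_{x_t}=(12-5s_t)+4s_t+2s_{t-1}=12-s_t+2s_{t-1}=u_{y_t}.
\]
If some $s_t=1$, then $x_t$ and $y_t$ each gain $1$ by swapping. If every $s_t=0$, then all six agents gain $1$ when the three teams swap simultaneously. So every allocation is blocked.
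\end{proof}

Adding $1$ to all valuations changes no comparison. Hence Theorem~\ref{thm:free} also holds in the model of \cite{MS19}, which requires positive valuations.

\subsection{Existence and Complexity of Two-Stable Allocations}
We first recall why swaps alone cannot cycle. The potential below is, up to a factor of two, that of Massand and Simon \cite{MS19}. Ishizuka \cite{Ish23} observed that it still works with costs.

\begin{theorem}[\cite{MS19,Ish23}]\label{thm:two}
Every market with exchange costs has a $2$-stable allocation, and \textsc{Find $2$-Stable Allocation} is in \PLS.
\end{theorem}
\begin{proof}
Let $\Phi(\pi)$ be $\sum_i v_i(\pi(i))$ plus the total weight of the active edges. When $i$ and $j$ swap, the edge $\{i,j\}$, if present, keeps its status. Every term of $\Phi$ that changes therefore occurs in exactly one of $u_i$ and $u_j$, so $\Phi$ and $u_i+u_j$ change by the same amount. For a blocking swap, this amount exceeds the total cost, which is non-negative. Hence an allocation at which no swap increases $\Phi$ is $2$-stable. A maximizer of $\Phi$ is such an allocation, and locally maximizing $\Phi$ under swaps is a problem in \PLS.
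\end{proof}

\begin{lemma}\label{lem:hard}
For markets with exchange costs, \textsc{Find $2$-Stable Allocation} is \PLS-hard even if the agent graph has maximum degree at most four.
\end{lemma}

The full proof is in Appendix~\ref{app:hard}. Dummy agents who are paid to trade let every other agent choose her item freely, so a market can express a list of constraints ordered by priority. We use one stage of constraints for each bit of the objective. A stage either passes on the solution it receives, or replaces it with one whose objective has the same higher bits and a $1$ in this position. Constraints of low priority offer a better neighbor of the final solution to every stage. The stage of the highest improved bit would accept the offer, so the final solution must be locally optimal.

Theorem~\ref{thm:two} and Lemma~\ref{lem:hard} give the following.

\begin{theorem}\label{thm:pls}
For markets with exchange costs, \textsc{Find $2$-Stable Allocation} is \PLS-complete even if the agent graph has maximum degree at most four.
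\end{theorem}

\section{Conclusions}
With exchange costs, a $k$-stable allocation is guaranteed to exist exactly when $k=2$. Three agents and one edge in each graph already rule out every larger $k$. Without costs, existence can fail for every $k\ge6$.

We leave two questions open. Does every market without costs have a $k$-stable allocation for $k\in\{3,4,5\}$? With costs, is finding a $2$-stable allocation \PLS-hard when the agent graph has maximum degree three?

\appendix

\section{Proof of Lemma~\ref{lem:hard}}\label{app:hard}
Fix an instance of a problem in \PLS, with solutions in $\{0,1\}^n$. Let $f(x)$ be the objective value plus one if $x$ is feasible, and $0$ otherwise. Let $S(x)$ be the initial solution if $x$ is infeasible, a better neighbor if $x$ is feasible and has one, and $x$ otherwise. Boolean circuits for $f$ and $S$ can be built in polynomial time. Any string $b$ with
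\begin{equation}\label{eq:goal}
f(S(b))\le f(b)
\end{equation}
is a feasible local optimum. We write the values of $f$ with $r$ bits, most significant first.

A \emph{network} consists of variables with explicitly given finite domains and an ordered list of constraints. Each constraint is a predicate on one or two variables, and each pair of variables has at most one binary constraint. The \emph{degree} of a variable is the number of binary constraints on it. A \emph{repair} of an assignment is a change of one variable that satisfies a previously violated constraint and breaks no earlier constraint. An assignment is \emph{settled} if it has no repair. The lemma follows from the next two claims.

\begin{claim}
From a network one can build, in polynomial time, a market whose agent graph has the same maximum degree and in which every $2$-stable allocation yields a settled assignment.
\end{claim}
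\begin{proof}
Let $Z$ be the set of variables and $m$ the number of constraints. Give the $j$th constraint weight $2^{m+1-j}$, and put $M=2^{m+1}$. The weights sum to $M-2$, and each exceeds the sum of the later ones by $2$.

For each variable $z$ and each value $d$ in its domain, create $|Z|+1$ items labeled $(z,d)$. The agents are the variables, together with enough isolated dummies to match the number of items. For each binary constraint on $z,z'$, join these two agents by an edge of its weight. Also join all items labeled $(z,d)$ to all items labeled $(z',d')$ whenever $(d,d')$ satisfies it. Agent $z$ values an item labeled $(z,d)$ at $M$ plus the weight of the unary constraints on $z$ that $d$ satisfies. All other valuations are $0$. Variables have constant cost $1$, and dummies have constant cost $-1$.

In any allocation, every label is held by some dummy. A swap between a variable and a dummy is permissible and benefits the dummy. So in a $2$-stable allocation no variable can raise her utility by $2$ or more by changing her label. Agent $z$ has utility at least $M$ with a label of the form $(z,d)$, and at most $M-2$ with any other label. Hence she holds some label $(z,d_z)$. Her utility is then $M$ plus the weight of the constraints on $z$ satisfied by the assignment $(d_z)_{z\in Z}$. A repair at $z$ would raise it by at least $2$, so this assignment is settled.
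\end{proof}

\begin{claim}
One can build, in polynomial time, a network of maximum degree at most four in which every settled assignment yields a string $b$ satisfying \eqref{eq:goal}.
\end{claim}
\begin{proof}
\emph{Gates.}
We represent a gate by a variable that stores one bit for each input. Its output is its Boolean function applied to the stored bits. Each input has a binary constraint, called a \emph{wire}, which says that the stored bit equals the output of the source. We use constant, NOT and AND gates, whose output is used at most once, and copy gates, whose output is used at most twice. Each of these has at most three connections. Trees of copy gates distribute bits that are needed several times, and extra copy gates eliminate parallel wires. There are two further kinds of gate.
\begin{itemize}
\item A \emph{test gate} is a gate as above with one more value, \emph{off}; in all other values it is \emph{on}. A wire into a test gate is satisfied if that gate is off, or if the source is not off and outputs the stored bit.
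\item A \emph{selector} has inputs $s,\alpha,\beta$. It outputs $\alpha$ if $s=1$ and $\beta$ otherwise, and its output is used once. The wire for $\alpha$ counts as satisfied whenever the stored bit $s$ is $0$.
\end{itemize}

\emph{The network.}
Let $b^0=0^n$ be given by constant gates. For $i=1,\dots,r$, stage $i$ has $n$ Boolean variables $x^i=(x^i_1,\dots,x^i_n)$, each of which outputs its own value. It also has a circuit $T_i$, made entirely of test gates, which reads $b^{i-1}$ and $x^i$ and decides whether
\begin{equation}\label{eq:test}
f(x^i)\text{ agrees with }f(b^{i-1})\text{ in the first $i-1$ bits and has $i$th bit }1.
\end{equation}
Only the last gate $o_i$ of $T_i$ has a wire leaving $T_i$. Delete from its domain the values with output $0$, and let it output $0$ when off. Thus $o_i$ outputs $1$ exactly when it is on. The stage ends with $n$ selectors, which output $b^i=x^i$ if $o_i$ outputs $1$, and $b^i=b^{i-1}$ otherwise.

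After the last stage, a circuit computes $y=S(b^r)$. For each $i$, an equality circuit computes a bit $e_i$ that is $1$ exactly when $x^i=y$. No gate outside the $T_i$ is a test gate. Each $x^i_j$ has one wire directly into $T_i$, one directly into its selector, and one into its equality circuit. The constraints are listed in four groups.
\begin{enumerate}[label=(\Alph*)]
\item The wires of the stages and of the circuit for $S$, including the trees that copy their outputs, in a topological order of the receiving gates. The unary constraint ``$o_i$ is on'' comes immediately after the wires into $o_i$.
\item The constraints $x^i_j=y_j$, each using its own copy of $y_j$.
\item The wires of the equality circuits and of the trees that copy their outputs, in a topological order of the receiving gates.
\item For each $i$ and each gate $g$ of $T_i$, the constraint ``$g$ is on if and only if $e_i=1$'', using its own copy of $e_i$.
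\end{enumerate}
The network has polynomial size. The variables $x^i_j$, the test gates and the selectors have degree at most four. All other gates have degree at most three.

\emph{Correctness.}
Fix a settled assignment. Suppose that a wire into a gate $g$ is violated. Switch $g$ off if it is a test gate, and otherwise let it store the outputs of its sources. This satisfies all wires into $g$, and every other constraint on $g$ comes later, so it is a repair. Hence all wires are satisfied.

It follows that the gates outside the $T_i$ compute correctly. A test gate that is on has no source that is off, so by induction it also computes correctly. Therefore, for each $i$, either $o_i$ is off and $b^i=b^{i-1}$, or $o_i$ is on, \eqref{eq:test} holds, and $b^i=x^i$. In both cases stage $i$ preserves the first $i-1$ bits of $f$. Putting $b=b^r$, we see that $f(b)$ and $f(b^i)$ agree in the first $i$ bits for every $i$.

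Suppose that \eqref{eq:goal} fails, so that $f(y)>f(b)$. Let $i$ be the first position where these numbers differ. The $i$th bit of $f(b)$, and hence of $f(b^i)$, is $0$. So $o_i$ is off. Moreover, \eqref{eq:test} holds with $y$ in place of $x^i$. We find a repair in each of three cases.
\begin{enumerate}
\item \emph{$x^i\ne y$ and some gate of $T_i$ is on.} Switch off the last such gate in topological order. It is not $o_i$, so it feeds only test gates that are off, and no wire breaks. Since $e_i=0$, its constraint in (D) becomes satisfied.

\item \emph{$x^i\ne y$ and all gates of $T_i$ are off.} Flip a variable $x^i_j$ that differs from $y_j$. Its wires into $T_i$ and into its selector stay satisfied, and its constraint in (B) becomes satisfied. Its only other constraint comes later, in (C).

\item \emph{$x^i=y$.} Let $g$ be the first gate of $T_i$ that is off. Switch it on, storing the outputs of its sources, so that its incoming wires stay satisfied. If $g\ne o_i$, the gates it feeds are off because $g$ was off. Thus no wire breaks, and since $e_i=1$, its constraint in (D) becomes satisfied. If $g=o_i$, the new value has output $1$ by \eqref{eq:test}, so it lies in the domain. It satisfies ``$o_i$ is on'', and the only earlier constraints on $o_i$ are its incoming wires.
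\end{enumerate}
Each case contradicts the assumption that the assignment is settled. Hence $b$ satisfies \eqref{eq:goal}.
\end{proof}

\end{document}
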